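# ADMM with a Geometric Penalty: Optimal Complexity of the Residual Test and the Exact Linear Rate under Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Liu, Lin and Yang showed that ADMM with a doubling penalty minimizes a convex objective $f(x)+\psi(Ax)$, with $\psi$ being $\rho$-Lipschitz, in $\widetilde O(1/\epsilon^{1-\theta})$ iterations under a local error bound with constant $c$ and exponent $\theta$. Their guarantee concerns the objective value, whereas ADMM is usually stopped when its primal and dual residuals are small. Under the same assumptions, we determine the complexity of this residual test up to constant factors. If both tolerances equal $\eta$, it is $\Theta(\eta^{-(1-\theta)}\log(1/\eta))$ when $\theta<1$ and the minimizer is unique. It is $\Theta(1/\eta)$, even for $\theta=1$, when the optimal set may have a fixed positive diameter. We also show that for $\theta=1$ and $\kappa=\rho\|A\|c>1$, the best asymptotic linear rate for the objective is exactly $(\kappa-1)/(\kappa+1)$ per iteration. The upper bounds come from an anchored ADMM whose penalty rises or falls geometrically. The lower bounds hold, in sufficiently high dimension, for all deterministic methods that use the proximal mappings of $f$ and $\psi$.

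## 1 Introduction

We study the convex problem

$$\min_{x}\ F(x)\triangleq f(x)+\psi(Ax),\tag{1}$$

where $A\in\mathbb R^{m\times d}$ is nonzero, $\psi$ is Lipschitz, and any constraint $x\in\Omega$ is absorbed into $f$. The alternating direction method of multipliers (ADMM) introduces a variable $y=Ax$ and a multiplier $\lambda$. It is commonly stopped [2] when

$$\lambda\in\partial\psi(y),\qquad \|Ax-y\|\le\eta_p,\qquad \mathrm{dist}\big(0,\partial f(x)+A^\top\lambda\big)\le\eta_d.\tag{2}$$

We call (2) the *residual test*. The two quantities it bounds are the primal and the dual residual.

Xu et al. [1] proposed LA-ADMM, which restarts ADMM from its average, resets the multiplier and doubles the penalty. Under a local error bound on $F$, it finds an $\epsilon$-optimal point in $\widetilde O(1/\epsilon^{1-\theta})$ iterations, and it converges linearly when $\theta=1$. This leaves two questions. First, the error bound involves no multiplier, so does the speed-up extend to the test (2)? Second, how fast can the linear convergence be?

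We answer both questions for deterministic proximal methods in unrestricted dimension.

- **The residual test.** We give matching upper and lower bounds in terms of both tolerances (Theorems 1 and 3). With a unique minimizer and equal tolerances, the exponent $1-\theta$ carries over. For $\theta<1$ a logarithmic factor is then unavoidable, even if the method starts at the minimizer. With an optimal set of fixed positive diameter, the speed-up is lost in the worst case. Our algorithm needs neither $c$, $\theta$ nor this diameter.
- **The exact linear rate.** For $\theta=1$ and $\kappa=\rho\|A\|c>1$, the objective can converge at any rate slower than $(\kappa-1)/(\kappa+1)$ when the problem constants are known, and at no faster rate (Theorems 2 and 4). Asymptotically this is less than $0.35\kappa$ iterations per halving of the error. Theorem 2 of [1] uses at least $8\kappa$, and its supplement states $\sqrt2\kappa$.

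The main tool is one inequality for an anchored ADMM with penalties $\beta_0q^k$, valid for every $q>0$. A rising penalty sends the primal residual to zero linearly and keeps the dual residual small. A falling penalty does the reverse, provided the iterates stay in a small region. The error bound supplies that region.

## 2 Related Work

With a fixed penalty, ADMM has residuals of order $1/\sqrt t$ in the worst case [3, 4]. Halpern's iteration improves this to $O(1/t)$ [5, 6, 7]. For $q=1$, our Algorithm 1 is Halpern's iteration applied to Peaceman–Rachford splitting, and Proposition 1 reduces to the known potential argument for that method [8, 9]. What is new is its extension to geometric penalties and the consequences of that extension. Varying penalties have long been used in practice [10, 11].

Faster residual bounds usually assume an error bound on the primal-dual system [12, 13]; see [14] for its relation to separate primal and dual error bounds. We assume nothing of this kind about the dual. Methods that exploit primal growth alone [1, 15, 16, 17] target the objective error, with optimality stated at best up to constant factors.

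Small gradients can also be obtained by changing a regularization weight geometrically [18, 19], and this idea motivated our falling penalty. Applying [19] to a smoothing of $\psi$ leads to a cost of order $\sqrt{PQ}$ in the notation of (3) below. For a unique minimizer and equal tolerances this is $\eta^{-(1-\theta/2)}$, which Theorem 1 improves polynomially.

The rate $(\kappa-1)/(\kappa+1)$ is familiar from linear problems. Fält and Giselsson [20] obtained it for relaxed alternating projections onto two subspaces, with $1/\kappa$ the sine of the Friedrichs angle. For indicators of two subspaces and $q>1$, the update of Algorithm 1 tends to such a relaxed iteration. We are not aware of an earlier method that attains this rate on general sharp instances of (1).

Our lower bounds use the classical chain and resisting-oracle technique [21]. Splitting the odd and even links between proximal oracles follows [22]. Related bounds for bilinear problems appear in [13, 23].

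## 3 Preliminaries

Norms are Euclidean, and $\mathcal B(x,R)$ is the closed ball of radius $R$ about $x$. Let $F_*$ and $\Omega_*$ be the optimal value and optimal set of (1), and let $\mathcal S_\epsilon=\{x:F(x)\le F_*+\epsilon\}$. Our multiplier has the opposite sign to that of [1].

**Assumption 1.** *(a) $f$ is proper, closed and convex, and $\psi$ is convex and $\rho$-Lipschitz on $\mathbb R^m$. (b) We know $x_0$ and $\epsilon_0>0$ with $F(x_0)-F_*\le\epsilon_0$. (c) $\Omega_*$ is nonempty and has diameter at most $\Delta<\infty$.*

**Definition 1** (Local error bound, LEB). *$F$ satisfies the LEB on $\mathcal S_\epsilon$ with $c>0$ and $\theta\in(0,1]$ if $\mathrm{dist}(x,\Omega_*)\le c(F(x)-F_*)^\theta$ for all $x\in\mathcal S_\epsilon$.*

For the test (2) we set $\epsilon=\rho\eta_p$ and define

$$\kappa=\frac{\rho\|A\|c}{\epsilon^{1-\theta}},\qquad P=\kappa+\frac{\|A\|\Delta}{\eta_p},\qquad Q=\frac{\rho\|A\|}{\eta_d},\tag{3}$$

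together with $\bar\kappa=\min(\kappa,Q)$ and $\bar P=\min(P,Q)$.

We use two elementary facts. The first is standard [15]: under the LEB, every $x$ satisfies

$$\rho\|A\|\,\mathrm{dist}(x,\Omega_*)\le\kappa\max\{\epsilon,\,F(x)-F_*\}.\tag{4}$$

Indeed, if $\epsilon<F(x)-F_*<\infty$, contract $x$ towards its projection on $\Omega_*$ by the factor $\epsilon/(F(x)-F_*)$ and apply the LEB. In particular, for $\theta=1$ the LEB holds everywhere.

Second, if $\lambda\in\partial\psi(y)$ and $g\in\partial f(x)+A^\top\lambda$, then for all $u$,

$$F(x)-F(u)\le\langle g,x-u\rangle+2\rho\|Ax-y\|.\tag{5}$$

To see this, add the two subgradient inequalities and use $\psi(Ax)-\psi(y)\le\rho\|Ax-y\|$ and $\|\lambda\|\le\rho$.

## 4 ADMM with a Geometric Penalty

All proofs are in the supplement. For $q>0$ let $h_0=0$ and $h_k=q+\dots+q^k$.

> **Algorithm 1** G-ADMM$(x_0,\beta_0,q,t)$
>
> Set $y_0=Ax_0$, $\lambda_0=0$ and $\beta_k=\beta_0q^k$. For $k=0,\dots,t-1$:
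> 1. $v_k=y_0+\frac{h_k}{h_{k+1}}\big(q(y_k-y_0)-\lambda_k/\beta_k\big)$
> 2. $x_{k+1}\in\arg\min_x f(x)+\frac{\beta_k}{2}\|Ax-v_k\|^2$
> 3. $\mu_{k+1}=\beta_k(v_k-Ax_{k+1})$
> 4. $y_{k+1}=\arg\min_y\psi(y)+\frac{\beta_{k+1}}2\|Ax_{k+1}-y-\mu_{k+1}/\beta_{k+1}\|^2$
> 5. $\lambda_{k+1}=-\mu_{k+1}+\beta_{k+1}(Ax_{k+1}-y_{k+1})$
>
> Output $(x_t,y_t,\lambda_t)$.

We assume that Step 2 has a solution. Write $r_k=Ax_k-y_k$. For $k\ge1$, the optimality conditions give

$$A^\top\mu_k\in\partial f(x_k),\qquad\lambda_k\in\partial\psi(y_k),\qquad\mu_k+\lambda_k=\beta_kr_k.\tag{6}$$

Hence (2) follows from the computable conditions

$$\|r_k\|\le\eta_p,\qquad\|A\|\beta_k\|r_k\|\le\eta_d.\tag{7}$$

**Remark:** All results also cover a linearized variant. Let $H=\|A\|^2I-A^\top A$. Replace $A$ by the stacked matrix $(A;H^{1/2})$ and $\psi$ by $(y,y')\mapsto\psi(y)$. This preserves $F$, $\rho$ and $\|A\|$, and the new residual test implies the original one. Step 2 becomes a proximal step of $f$ and is always solvable. All second blocks have the form $H^{1/2}u$, so storing $u$ avoids the square root.

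**Proposition 1.** *Under Assumption 1(a), for all $\beta_0,q>0$ and $k\ge1$,*

$$h_k\|r_k\|^2+\big\langle r_k,\ A(x_k-x_0)-\lambda_k/\beta_0\big\rangle\le0.\tag{8}$$

*Consequently,*

$$F(x_k)-F(x_0)\le(2+q^k)\rho\|r_k\|-\beta_kh_k\|r_k\|^2.\tag{9}$$

For $e>0$ and positive integers $n,K,J$, we name two parameter choices:

- $\mathrm{Rise}(x_0,e,n,K)$ uses $\beta_0=\rho^2/(ne)$, $q=1+\frac1{8n}$ and $t=8nK$.
- $\mathrm{Fall}(x_0,n,J)$ uses $\beta_0=\rho/(n\eta_p)$, $q=(1+\frac1{12n})^{-1}$ and $t=12nJ$.

**Corollary 1.** *Suppose Assumption 1 holds and $F(x_0)-F_*\le e$. Then Rise gives $\rho\|r_t\|\le2^{-K}e$ and $\beta_t\|r_t\|\le\rho/n$. If also the LEB holds on $\mathcal S_\epsilon$, $n\ge2\kappa$ and $2^K\ge4e/\epsilon$, then $x_t\in\mathcal S_\epsilon$.*

**Corollary 2.** *Suppose Assumption 1 holds, $x_0\in\mathcal S_\epsilon$ and $\|A\|\,\mathrm{diam}(\mathcal S_\epsilon)\le n\eta_p$. Then Fall gives $\|r_t\|\le\eta_p$ and $\beta_t\|r_t\|\le2^{-J}\rho/n$.*

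Since (7) can be checked, the unknown constants can be handled by doubling.

> **Algorithm 2** Rise-and-Fall ADMM
>
> Let $K=\lceil\log_2(4\epsilon_0/\epsilon)\rceil$ and $J(n)=\lceil\log_2\max(2,Q/n)\rceil$. For $n=1,2,4,\dots$, with $T=nK$:
> 1. Run $\mathrm{Rise}(x_0,\epsilon_0,n,K)$ and call its primal output $\hat x$.
> 2. If $T\ge Q$, run $\mathrm{Rise}(\hat x,\epsilon,\lceil Q\rceil,1)$.
> 3. Otherwise run $\mathrm{Fall}(\hat x,n',J(n'))$, where $n'$ is the largest positive integer with $n'J(n')\le T$, if there is one.
>
> Stop as soon as an output satisfies (7).

**Theorem 1.** *Suppose Assumption 1 and the LEB on $\mathcal S_\epsilon$ hold, with $\kappa,Q\ge1$ and $\epsilon\le\epsilon_0$. Then Algorithm 2 passes the residual test within*

$$O\Big(\bar\kappa\log\frac{2\epsilon_0}{\epsilon}+\bar P\log\frac{2Q}{\bar P}\Big)\tag{10}$$

*iterations. The hidden constant is absolute.*

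**Remark:** The first term is at most the cost of reaching $\mathcal S_\epsilon$. The second is the cost of the multiplier. Once $Q\ge P$, the dual tolerance enters only through a logarithm.

Inequality (8) confines $r_k$ to a ball whose boundary passes through the origin. A slight rescaling of $\psi$ recenters this ball. This gains a factor of two in the exponent and gives the exact rates.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) Let the LEB hold with $\theta=1$ and $\kappa>1$, and let $1<q<\frac{\kappa+1}{\kappa-1}$. Run G-ADMM with $\psi$ replaced by $\frac{2q}{q+1}\psi$ and with sufficiently small $\beta_0$. Then the original objective satisfies $F(x_t)-F_*\le Cq^{-t}$ for all $t\ge t_0$.*

*(b) Let $\mathrm{dom}f\subseteq\mathcal B(x_0,R)$ and $\sigma=\eta_p/(\|A\|R)<1$, and let $\frac{1-\sigma}{1+\sigma}<q<1$. Run G-ADMM with a dilation of $\psi$, specified in the proof, and with sufficiently large $\beta_0$. For all $t\ge t_0$, this yields a triple that passes (2) for the original problem with $\eta_d=Cq^t$.*

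*In both parts, $\beta_0$, $C$ and $t_0$ can be chosen to depend only on $q$ and the stated problem constants.*

## 5 Lower Bounds

A *proximal method* is a deterministic algorithm that knows $A$, $x_0$ and all problem constants. In each *call* it chooses a point and a step size. It receives the corresponding proximal point of $f$ or of $\psi$, and the value of that function there. Its queries and output are otherwise unrestricted.

In our instances $A$ is a multiple of the identity, so an iteration of standard or linearized ADMM is two calls. The bounds therefore cover every deterministic rule for penalties, averaging, momentum and restarts. The dimension of the instance may depend on the number of calls.

**Theorem 3.** *Suppose a proximal method passes (2) within $N$ calls on every instance that satisfies Assumption 1 and the LEB on $\mathcal S_\epsilon$ with given constants.*

*(a) If $\kappa\ge2$ and $Q\ge4$, then $N+1\ge\frac{\bar\kappa}4\ln\frac{\epsilon_0}{8\epsilon}$.*

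*(b) If $\bar P\ge128$, then $N+1\ge\frac{\bar P}{256}\ln\frac{2Q}{\bar P}$. This remains true if $x_0$ is promised to be optimal and the LEB to hold everywhere.*

**Theorem 4.** *Fix a proximal method that makes $2t$ calls.*

*(a) If $\kappa>1$, some instance with a unique minimizer satisfies Assumption 1 and the LEB on $\mathcal S_\epsilon$, and on it the output obeys*

$$F(x)-F_*\ge\frac{\epsilon_0}2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{t+1/2}.$$

*(b) Let $\sigma=\eta_p/(\|A\|R)<1$ and $0<q<\frac{1-\sigma}{1+\sigma}$. Some instance satisfies Assumption 1 and $\mathrm{dom}f\subseteq\mathcal B(x_0,R)$, and on it the output fails (2) whenever $\eta_d<C'\rho\|A\|q^t$. Here $C'>0$ depends only on $q$ and $\sigma$.*

Comparing these bounds with Section 4 gives our main conclusions.

**Corollary 3.** *For proximal methods under Assumption 1 and the LEB, the following worst-case complexities are optimal.*

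1. *If $\kappa$, $Q$ and $\epsilon_0/\epsilon$ exceed an absolute constant, the complexity of the residual test has the order (10).*
2. *Let $\eta_p=\eta_d=\eta\to0$ with the other constants fixed. The complexity is $\Theta(\eta^{-(1-\theta)}\log(1/\eta))$ if $\Delta=0$ and $\theta<1$. It is $\Theta(1/\eta)$ if $\Delta>0$, for every $\theta\in(0,1]$.*
3. *Let $\theta=1$ and $\kappa>1$. As $\epsilon\to0$, the number of pairs of calls needed for an $\epsilon$-optimal point is $(1+o(1))\ln(1/\epsilon)\big/\ln\frac{\kappa+1}{\kappa-1}$.*

**Remark:** Theorem 4(a) holds for every $\theta$. So when the LEB is assumed only on $\mathcal S_\epsilon$, the dependence on $\epsilon$ in Theorem 2 of [1] is optimal, including its logarithm. Theorems 2(b) and 4(b) identify a second exact rate. On a bounded domain and at a fixed primal tolerance, the best asymptotic rate for the dual residual is $(1-\sigma)/(1+\sigma)$, with no error bound required.

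## 6 Applications

**Generalized LASSO.** Let $\psi=\delta\|\cdot\|_1$, so that $\rho=\delta\sqrt m$, and suppose the optimal set is compact. For the hinge, absolute and other piecewise linear losses, $\theta=1$ [1]. Theorem 2(a) then gives linear convergence of the last iterate without restarts. If the minimizer is unique, Algorithm 2 passes the residual test in $O(\log(1/\eta))$ iterations. The only error bound constant involved is the primal one.

**Convex feasibility.** Let $\mathcal C$ and $\mathcal D$ be closed convex sets with a nonempty compact intersection. Suppose $\mathrm{dist}(x,\mathcal C\cap\mathcal D)\le\kappa\,\mathrm{dist}(x,\mathcal D)$ on $\mathcal C$, with $\kappa>1$. Take $f$ to be the indicator of $\mathcal C$, $\psi=\mathrm{dist}(\cdot,\mathcal D)$, $A=I$ and $x_0\in\mathcal C$. With one projection onto each set per iteration, Theorem 2(a) attains every rate slower than $(\kappa-1)/(\kappa+1)$. Thus curved or nonsmooth sets admit the same asymptotic rate as the subspaces of [20].

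## 7 Conclusion

We have determined the cost of ADMM's residual test under a primal error bound, and the exact linear rate of the objective under sharpness. Geometric penalties attain both. Our lower bounds concern deterministic methods in high dimension. We do not treat randomized methods or the stochastic setting of [1], and we do not prove that every optimal method must decrease its penalty.

## References

[1] Y. Xu, M. Liu, Q. Lin, T. Yang. ADMM without a fixed penalty parameter: faster convergence with new adaptive penalization. NIPS, 2017.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. Found. Trends Mach. Learn., 2011.

[3] D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834.

[4] K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610.

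[5] F. Lieder. On the convergence rate of the Halpern-iteration. Optim. Lett., 2021.

[6] D. Kim. Accelerated proximal point method for maximally monotone operators. Math. Program., 2021.

[7] G. Zhang, Y. Yuan, D. Sun. An efficient HPR algorithm for the Wasserstein barycenter problem with $O(\mathrm{Dim(P)}/\varepsilon)$ computational complexity. arXiv:2211.14881.

[8] J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. COLT, 2020.

[9] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.

[10] B. He, H. Yang, S. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. J. Optim. Theory Appl., 2000.

[11] Z. Lin, M. Chen, Y. Ma. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055.

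[12] W. H. Yang, D. Han. Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems. SIAM J. Numer. Anal., 2016.

[13] D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program., 2023.

[14] J. Li, Q. Li. Primal-dual error bounds and KKT metric subregularity in convex composite optimization. arXiv:2610.08587.

[15] T. Yang, Q. Lin. RSG: beating subgradient method without smoothness and strong convexity. JMLR, 2018.

[16] V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. SIAM J. Optim., 2020.

[17] L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.

[18] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[19] G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

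[20] M. Fält, P. Giselsson. Optimal convergence rates for generalized alternating projections. IEEE CDC, 2017.

[21] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

[22] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

[23] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program., 2021.

---

# Supplementary Material

## A Proof of Proposition 1

Let $a_k=A(x_k-x_0)$, and let $V_k$ be the left side of (8). Since $v_0=y_0$, Step 3 and (6) give $a_1-\lambda_1/\beta_0=-qr_1$. Hence $V_1=0$.

Fix $k\ge1$. Drop the index $k$, mark the index $k+1$ by $+$, and put $p=h_k/h_{k+1}$. By Steps 1 and 3 and (6),

$$(\beta a^+-\lambda^+)+\beta^+r^+=p\big[(\beta^+a-\lambda)-\beta^+r\big].\tag{11}$$

Monotonicity of $\partial f$ and $\partial\psi$, together with (6), gives

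$$\begin{aligned}0&\le\langle\mu^+-\mu,a^+-a\rangle+\langle\lambda^+-\lambda,y^+-y\rangle\\&=\langle r^+,\beta^+a^+-\lambda^+\rangle+\langle r,\beta a-\lambda\rangle-\langle r^+,\beta^+a-\lambda\rangle-\langle r,\beta a^+-\lambda^+\rangle.\end{aligned}$$

Use (11) to eliminate $\beta^+a-\lambda$ from the third term and $\beta a^+-\lambda^+$ from the fourth. The terms in $\langle r,r^+\rangle$ cancel, leaving

$$\frac1p\Big[\langle r^+,(\beta-p\beta^+)a^+-(1-p)\lambda^+\rangle+\beta^+\|r^+\|^2\Big]\le\langle r,(\beta-p\beta^+)a-(1-p)\lambda\rangle+p\beta^+\|r\|^2.$$

Because $h_{k+1}-qh_k=q$ and $h_{k+1}-h_k=q^{k+1}$, we have

$$\beta-p\beta^+=\frac{\beta^+}{h_{k+1}},\qquad1-p=\frac{\beta^+}{\beta_0h_{k+1}}.$$

Dividing by $\beta^+/h_{k+1}$ yields $V_{k+1}\le pV_k$, and (8) follows by induction.

By (5) and (6), $F(x_k)-F(x_0)\le\beta_k\langle r_k,a_k\rangle+2\rho\|r_k\|$. By (8), $\langle r_k,a_k\rangle\le\rho\|r_k\|/\beta_0-h_k\|r_k\|^2$. These two inequalities give (9). ∎

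## B Proofs of Corollaries 1 and 2

*Corollary 1.* We have $q^t\ge2^K$, so $h_t/q^t=(8n+1)(1-q^{-t})\ge4n$. Put $z=q^t\rho\|r_t\|$. Since $F(x_t)-F(x_0)\ge-e$, inequality (9) gives $4z^2/e\le e+3z$. Thus $z\le e$, which proves both residual bounds.

For the last claim, apply (5) with $u$ the projection of $x_t$ on $\Omega_*$, and then (4):

$$F(x_t)-F_*\le\frac{\rho\|A\|}n\mathrm{dist}(x_t,\Omega_*)+2\rho\|r_t\|\le\frac12\max\{\epsilon,F(x_t)-F_*\}+\frac\epsilon2.$$

As $F(x_t)$ is finite, $F(x_t)-F_*\le\epsilon$. ∎

*Corollary 2.* Here $q^t\le2^{-J}$, so $h_t=12n(1-q^t)\ge6n$. Suppose $\|r_t\|>\eta_p$, and fix $x_*\in\Omega_*$. By (9),

$$F(x_t)-F_*\le\epsilon+3\rho\|r_t\|\le4\rho\|r_t\|.$$

By convexity, $x_*+\frac{\eta_p}{4\|r_t\|}(x_t-x_*)\in\mathcal S_\epsilon$. Hence $\|A(x_t-x_*)\|\le4n\|r_t\|$. Also $\|A(x_*-x_0)\|\le n\eta_p$ and $\|\lambda_t\|/\beta_0\le n\eta_p$. Inequality (8) now gives

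$$h_t\|r_t\|\le4n\|r_t\|+2n\eta_p<6n\|r_t\|,$$

a contradiction. So $\|r_t\|\le\eta_p$, and $\beta_t\|r_t\|\le2^{-J}\beta_0\eta_p=2^{-J}\rho/n$. ∎

## C Proof of Theorem 1

Let $n_*=\lceil2P\rceil$ and

$$T_*=\max\big\{K\min(2\kappa,Q),\ \min(Q,n_*J(n_*))\big\}.$$

We show that any round with $T\ge T_*$ stops. If $n\ge Q$, Step 1 satisfies (7) by Corollary 1. Otherwise $n\ge2\kappa$, so $\hat x\in\mathcal S_\epsilon$, and there are two cases.

- If $T\ge Q$, Step 2 satisfies (7) by Corollary 1.
- If $T<Q$, then $T\ge n_*J(n_*)$, so $n'\ge n_*$. Moreover $\|A\|\,\mathrm{diam}(\mathcal S_\epsilon)\le\|A\|(\Delta+2c\epsilon^\theta)\le2P\eta_p$. Step 3 therefore satisfies (7) by Corollary 2.

A round costs at most $20T$ iterations, and the first has $T=K\le T_*$. The total is at most $80T_*$. Finally, $n_*J(n_*)=O(P\log(2Q/P))$ when $P\le Q$, and $\min(Q,n_*J(n_*))\le\bar P$ when $P>Q$. This gives (10). ∎

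## D Proof of Theorem 2

*Part (a).* Put $\nu=\frac{q+1}{q-1}>\kappa$ and $\tau=\frac q{q-1}=\frac{\nu+1}2>1$. The algorithm runs on $\widetilde F=F+\psi(A\,\cdot)/\nu$, whose second function is $2\rho$-Lipschitz.

Let $x\in\mathrm{dom}f$ and $e=F(x)-F_*$. The LEB gives $\|x-x_0\|\le ce+\Delta+c\epsilon_0$. Since $\rho\|A\|/\nu\le1/c$,

$$\widetilde F(x)-\widetilde F(x_0)\ge e-\epsilon_0-\|x-x_0\|/c\ge-E,\qquad E:=2\epsilon_0+\Delta/c.\tag{12}$$

Choose $0<\beta_0\le\rho^2(\kappa^{-2}-\nu^{-2})/(2E)$.

Let $s=\beta_tr_t$ and $a=A(x_t-x_0)$. Note that $h_t/q^t=\tau(1-q^{-t})\ge1$. Applying (9) to $\widetilde F$ and using (12) gives $\|s\|^2\le\beta_0E+6\rho\|s\|$. Hence

$$\|s\|\le S:=6\rho+\sqrt{\beta_0E},\qquad\|r_t\|\le Sq^{-t}/\beta_0.$$

Applying (5) to $\widetilde F$ with $u=x_0$ gives $-\langle s,a\rangle\le E+4\rho\|r_t\|$.

Write $\lambda_t=(1+1/\nu)\lambda=2\tau\lambda/\nu$, where $\lambda\in\partial\psi(y_t)$. Put $g=\mu_t+\lambda$, so that $s=g+\lambda/\nu$. Then

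$$\tau\|s\|^2-\langle s,\lambda_t\rangle=\tau\langle g+\lambda/\nu,\ g-\lambda/\nu\rangle=\tau\big(\|g\|^2-\|\lambda\|^2/\nu^2\big).$$

By (8), multiplied by $\beta_0\beta_t$, the left side is at most $-\beta_0\langle s,a\rangle+\tau q^{-t}\|s\|^2$. Therefore

$$\|g\|^2\le\frac{\rho^2}{\nu^2}+\beta_0E+(4\rho S+S^2)q^{-t}.$$

The first two terms sum to less than $\rho^2/\kappa^2$. So there are $\chi<1$ and $t_0$, depending only on the constants, such that $\|g\|\le\chi\rho/\kappa$ for $t\ge t_0$.

Now $A^\top g\in\partial f(x_t)+A^\top\lambda$. Applying (5) to the original $F$, and then the LEB, gives

$$F(x_t)-F_*\le\chi(F(x_t)-F_*)+2\rho Sq^{-t}/\beta_0.$$

Rearranging proves (a).

*Part (b).* Put $h=q/(1-q)$ and $\alpha=1+1/(2h)$. Run the algorithm with the $\rho$-Lipschitz function

$$\widetilde\psi(u)=\alpha\,\psi\big(y_0+(u-y_0)/\alpha\big).$$

One proximal step of $\widetilde\psi$ is one proximal step of $\psi$. Let $y=y_0+(y_t-y_0)/\alpha$ and $a=A(x_t-x_0)$. Then $\lambda_t\in\partial\psi(y)$ and $Ax_t-y=(r_t+a/(2h))/\alpha$.

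Take $\beta_0\ge\rho/(\|A\|R)$. Since $\|a\|\le\|A\|R$ and $h_t=h(1-q^t)\ge q$, inequality (8) gives $\|r_t\|\le S:=2\|A\|R/q$. Using (8) again,

$$\Big\|r_t+\frac a{2h}\Big\|^2\le\frac{\|A\|^2R^2}{4h^2}+\frac{\rho S}{h\beta_0}+q^tS^2.$$

We have $\frac1{2h\alpha}=\frac{1-q}{1+q}<\sigma$. Thus $\|Ax_t-y\|\le\eta_p$ once $\beta_0$ and $t$ are large enough. By (6), the dual residual of $(x_t,y,\lambda_t)$ is at most $\|A\|\beta_0Sq^t$. ∎

## E Proofs of Theorems 3 and 4

We take $A=I$ and $x_0=0$. Other values of $\|A\|$ follow by rescaling $x$, which preserves $\kappa$, $P$, $Q$ and $\sigma$. We write $\Pi$ for Euclidean projection.

### E.1 Two chains

Fix $w\in(0,1)$ and a number of calls $N$. Choose an integer $j\ge1$ with $w^{4j}\le1/2$, and put $d_0=2j+N+1$. Let $E_k$ be the span of the first $k$ coordinate vectors of $\mathbb R^{d_0}$.

Define the matrix $L$ by $(Lz)_1=z_1$ and $(Lz)_i=z_i-wz_{i-1}$ for $i\ge2$. Then $\|L\|\le1+w$ and $\|L^{-1}\|\le1/(1-w)$. Let $b_i$ be a common positive multiple of $w^{2j-i}$ for even $i\le2j$, and zero otherwise. Put $z_*=L^{-1}b$.

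For a product cone $\mathcal K=\prod_i\mathcal K_i$ with polar $\mathcal K^\circ$, let

$$\mathcal C=\{z:Lz-b\in\mathcal K\},\qquad\mathcal D=\{z:Lz-b\in\mathcal K^\circ\}.$$

We use two choices, each with a constant $\gamma$.

| Chain | $\mathcal K_i$, $i$ odd | $\mathcal K_i$, $i$ even | $\gamma$ |
|---|---|---|---|
| equality | $\{0\}$ | $\mathbb R$ | $(1-w^2)/(1+w^2)$ |
| zigzag | $\mathbb R_+$ | $\mathbb R_-$ | $(1-w)/(1+w)$ |

In both cases $1-w\ge\gamma/2$. Also $\ln(1/w)$ equals $\operatorname{artanh}\gamma$ and $2\operatorname{artanh}\gamma$ respectively. For $\gamma\le1/2$ these are at most $2\gamma$ and $4\gamma$.

Let $W_o$ and $W_e$ be the spans of the odd and the even rows of $L$.

**Lemma 1.**

1. *Every $z\in E_{d_0-1}$ satisfies $\|Lz-b\|\ge w^{N+1}\|b\|/2$.*
2. *For $2j\le k<d_0$, both $\Pi_{\mathcal C}$ and $\Pi_{\mathcal D}$ map $E_k$ into $E_{k+1}$.*
3. *For the equality chain, $\mathrm{dist}(u,W_e)\ge\gamma\|u\|$ for $u\in W_o$, and likewise with $W_o$ and $W_e$ exchanged.*
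4. *If $z\in\mathcal C$ and $\lambda\in\mathcal D$, then $\|L\lambda-b\|\le2\|z-\lambda\|$ and $\gamma\max\{\|z-z_*\|,\|\lambda-z_*\|\}\le\|z-\lambda\|$.*

*Proof.* (1) The sum $\sum_iw^{d_0-i}(Lz)_i$ telescopes to $z_{d_0}=0$. By Cauchy–Schwarz,

$$\frac{\|Lz-b\|}{\sqrt{1-w^2}}\ge\sum_iw^{d_0-i}b_i=w^{N+1}\|b\|\sqrt{\frac{1-w^{4j}}{1-w^4}}.$$

The claim follows because $(1-w^{4j})/(1+w^2)\ge1/4$.

(2) Let $v\in E_k$ and $z=\Pi_{\mathcal C}v$. Put $z'=(z_1,\dots,z_k,\zeta,0,\dots,0)$. Here $\zeta$ is $z_{k+1}$, $0$, $\max(z_{k+1},0)$ or $\min(z_{k+1},0)$, according as $\mathcal K_{k+1}$ is $\{0\}$, $\mathbb R$, $\mathbb R_+$ or $\mathbb R_-$.

In each case $\zeta-wz_k\in\mathcal K_{k+1}$ and $-w\zeta\in\mathcal K_{k+1}^\circ$. Consecutive factors of $\mathcal K$ are polar to each other, so $z'\in\mathcal C$. Since $|\zeta|\le|z_{k+1}|$, we have $\|z'-v\|\le\|z-v\|$, which forces $z=z'$. The same argument applies to $\mathcal D$.

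(3) Let $u\in W_o$ and $u'\in W_e$ be unit vectors, with coefficients $\alpha_i$ on the rows of $L$. Adjacent rows have inner product $-w$, and other pairs of rows are orthogonal. Therefore

$$|\langle u,u'\rangle|\le w\Big(\frac{\alpha_1^2}2+\sum_{i\ge2}\alpha_i^2\Big)\le\frac w{1+w^2}\big(\|u\|^2+\|u'\|^2\big)=\sqrt{1-\gamma^2}.$$

(4) The vectors $Lz-b$ and $L\lambda-b$ have a nonpositive inner product. So each has norm at most $\|L(z-\lambda)\|\le(1+w)\|z-\lambda\|$. This proves the first inequality. With $\|L^{-1}\|\le1/(1-w)$, it also proves the second for the zigzag chain.

For the equality chain, $\mathcal C=z_*+W_o^\perp$ and $\mathcal D=z_*+W_e^\perp$. As $L$ is invertible, we can write $u=z-z_*$ as $u_o+u_e$ with $u_o\in W_o$ and $u_e\in W_e$. Part (3) gives $\gamma\|u_e\|\le\|u\|$, so

$$\|u\|^2=\langle u,u_e\rangle\le\|\Pi_{W_e}u\|\,\|u\|/\gamma.$$

Since $\|\Pi_{W_e}u\|=\mathrm{dist}(z,\mathcal D)\le\|z-\lambda\|$, the bound for $z$ follows. The bound for $\lambda$ is symmetric. ∎

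### E.2 A resisting oracle

Call $(f,\psi)$ a *chain instance* if, for $2j\le k<d_0$, the proximal mappings of both functions with any step size map $E_k$ into $E_{k+1}$.

For a matrix $U$ with $d_0$ orthonormal columns, let $\psi_U(y)=\psi(U^\top y)$. Let $f_U(x)=f(U^\top x)$ on the range of $U$, and $f_U=+\infty$ elsewhere. This embedding preserves Assumption 1 and the LEB. If a triple passes (2) for $(f_U,\psi_U)$, its image under $U^\top$ passes (2) for $(f,\psi)$.

**Lemma 2.** *For any chain instance and any proximal method with $N$ calls, there is a $U$ with $d_0+N+2$ rows such that the output on $(f_U,\psi_U)$ satisfies $U^\top x,\,U^\top\lambda\in E_{d_0-1}$.*

*Proof.* Fix the first $2j$ columns. At the $i$th query $v_i$, choose column $2j+i$ orthogonal to all earlier columns and to $v_1,\dots,v_i$. Choose the last column orthogonal to all earlier columns, all queries, and the outputs $x$ and $\lambda$. The dimension suffices for these choices, and they ensure $U^\top v_i\in E_{2j+i-1}$.

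The two possible answers to query $i$, with the requested step size, are

$$U\,\mathrm{prox}_f(U^\top v_i)\qquad\text{and}\qquad v_i+U\big(\mathrm{prox}_\psi(U^\top v_i)-U^\top v_i\big).$$

These points and the associated values involve only the first $2j+i$ columns. So each answer can be given when it is requested, and all answers agree with the final $U$. ∎

It is therefore enough to bound the quality of outputs with $x,\lambda\in E_{d_0-1}$ on chain instances.

### E.3 Hiding the minimizer

Use the equality chain. Let $f$ be the indicator of $\mathcal C$, and let $\psi=\rho\,\mathrm{dist}(\cdot,\mathcal D)$. The proximal point of $\psi$ at $v$ lies on the segment from $v$ to $\Pi_{\mathcal D}v$. So this is a chain instance by Lemma 1(2).

We have $0\in\mathcal C$, and $F(x)=\rho\|Lx-b\|/\sqrt{1+w^2}$ on $\mathcal C$. Thus $F_*=0$ and $\Omega_*=\{z_*\}$. Scale $b$ so that $F(0)=\epsilon_0$. Parts (4) and (1) of Lemma 1 give

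$$F(x)\ge\rho\gamma\|x-z_*\|\ \text{ for all }x,\qquad F(x)\ge\frac{\epsilon_0}2w^{N+1}\ \text{ for }x\in E_{d_0-1}.\tag{13}$$

If $\gamma\ge1/\kappa$, then on $\mathcal S_\epsilon$ we have $\|x-z_*\|\le c\epsilon^{\theta-1}F(x)\le cF(x)^\theta$. So the LEB holds.

*Proof of Theorem 4(a).* Take $\gamma=1/\kappa$, that is, $w^2=(\kappa-1)/(\kappa+1)$. Apply (13) with $N=2t$. ∎

*Proof of Theorem 3(a).* Take $\gamma=\max(1/\kappa,2/Q)$, which is at most $\min(1/2,\,2/\bar\kappa)$. If the output passes (2), then (5) and (13) give

$$F(x)\le\frac{F(x)}{Q\gamma}+2\epsilon\le\frac{F(x)}2+2\epsilon.$$

Since $F(x)$ is finite, $F(x)\le4\epsilon$. By (13), $w^{N+1}\le8\epsilon/\epsilon_0$. The claim follows from $\ln(1/w)\le2\gamma\le4/\bar\kappa$. ∎

### E.4 Hiding the multiplier

Use either chain with $\|b\|=\rho(1-w)/2$, so that $\|z_*\|\le\rho/2$. For $R>0$, define

$$f(x)=\begin{cases}\sup_{z\in\mathcal C}\langle-z,x\rangle,&\|x\|\le R,\\+\infty,&\text{otherwise,}\end{cases}\qquad\psi(y)=\max_{\lambda\in\mathcal D\cap\mathcal B(0,\rho)}\langle\lambda,y\rangle.$$

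The function $\psi$ is $\rho$-Lipschitz. Taking $z=\lambda=z_*$ shows that $F\ge0=F(0)$, so $x_0=0$ is optimal.

This is also a chain instance. Introduce a scalar multiplier for each ball constraint and apply Moreau's identity. The proximal points of $f$ and $\psi$ at $v$ then take the forms

$$s_1v+s_2\Pi_{\mathcal C}(-s_3v)\qquad\text{and}\qquad v-s_4\Pi_{\mathcal D}(s_5v)$$

with positive scalars $s_i$, and Lemma 1(2) applies. The multipliers exist because $0$ and $z_*$ are interior to the respective balls.

**Lemma 3.** *Let $\gamma R>\eta_p$. If $(x,y,\lambda)$ passes (2) and $\lambda\in E_{d_0-1}$, then*

$$\eta_d\ge\frac{\rho(1-w)}8\sqrt{1-\Big(\frac{\eta_p}{\gamma R}\Big)^2}\;w^{N+1}.$$

*Proof.* Every element of $\partial f(x)$ has the form $-z+sx$. Here $z$ maximizes $\langle-x,\cdot\rangle$ over $\mathcal C$, and $s\ge0$, with $s>0$ only if $\|x\|=R$. Likewise $\lambda$ maximizes $\langle y,\cdot\rangle$ over $\mathcal D\cap\mathcal B(0,\rho)$.

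Comparing both maximizers with $z_*$ gives $\langle x,z-z_*\rangle\le0$ and $\langle y,z_*-\lambda\rangle\le0$. By Lemma 1(4),

$$\langle x,z-\lambda\rangle\le\langle x-y,z_*-\lambda\rangle\le\frac{\eta_p}\gamma\|z-\lambda\|.$$

It follows that

$$\|\lambda-z+sx\|^2\ge\|z-\lambda\|^2-\frac{2s\eta_p}\gamma\|z-\lambda\|+s^2R^2\ge\Big(1-\frac{\eta_p^2}{\gamma^2R^2}\Big)\|z-\lambda\|^2.$$

Parts (4) and (1) of Lemma 1 give $\|z-\lambda\|\ge\|L\lambda-b\|/2\ge w^{N+1}\|b\|/4$, which completes the proof. ∎

*Proof of Theorem 4(b).* Use the equality chain with $w^2=q$ and $N=2t$. Then $\gamma=(1-q)/(1+q)>\sigma=\eta_p/R$, and Lemma 3 gives the claim. ∎

*Proof of Theorem 3(b).* Put $\gamma=64/\bar P\le1/2$ and $R=2\eta_p/\gamma$. Since $P=\kappa+\Delta/\eta_p$, at least one of the following cases holds.

*Case 1: $\kappa\ge P/2$.* Use the equality chain. Then $\mathrm{dom}f=W_o\cap\mathcal B(0,R)$, and $f(x)=-\langle z_*,x\rangle$ there. The set $\mathcal D\cap\mathcal B(0,\rho)$ contains $z_*+(W_e^\perp\cap\mathcal B(0,\rho/2))$. By Lemma 1(3) and $\gamma\ge2/\kappa$,

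$$F(x)\ge\frac\rho2\,\mathrm{dist}(x,W_e)\ge\frac{\rho\gamma}2\|x\|\ge\frac\rho\kappa\|x\|\qquad\text{on }\mathrm{dom}f.$$

Hence $\Omega_*=\{0\}$, and the LEB holds on $\mathcal S_\epsilon$. On the rest of $\mathrm{dom}f$ it holds because $\|x\|\le R\le\kappa\eta_p=c\epsilon^\theta$.

*Case 2: $\Delta/\eta_p\ge P/2$.* Use the zigzag chain. Then $\mathcal C-z_*$ is a cone, and $\mathcal D-z_*$ is its negative. If $f(x)$ is finite, then $\langle x,\cdot\rangle$ is nonnegative on the first cone and so nonpositive on the second. This gives $f(x)=-\langle z_*,x\rangle=-\psi(x)$. Thus $\Omega_*=\mathrm{dom}f$, so the LEB holds everywhere. The diameter of $\Omega_*$ is at most $2R=\bar P\eta_p/16\le\Delta$.

In either case the instance belongs to the required class. Lemma 3 and $1-w\ge\gamma/2$ give $\eta_d\ge\rho\gamma w^{N+1}/32$, that is, $w^{N+1}\le\bar P/(2Q)$. Since $\ln(1/w)\le4\gamma=256/\bar P$, we conclude that

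$$N+1\ge\frac{\bar P}{256}\ln\frac{2Q}{\bar P}.\qquad∎$$
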